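# On the Exact Double Descent Curve of Random Features Models Trained with SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the risk of random features (RF) regression depends on the width $m$ when the model is trained by one pass of averaged stochastic gradient descent (SGD) over $n$ samples, with step-size $\gamma_0t^{-\zeta}$. Liu, Suykens and Cevher bounded the variance by a function that peaks at $m=n$ and stays of constant order afterwards. We prove matching non-asymptotic upper and lower bounds for every $\zeta\in[0,1)$, at all widths and all sample sizes polynomial in the dimension, without a fourth moment condition. The peak lies at $m\asymp\gamma_0n^{1-\zeta}$, and the earlier bound is loose by a polynomial factor whenever $\zeta>0$. For $0<\zeta<1/2$ we also identify the leading constant. For a constant step-size and concentrated data, we obtain an asymptotically exact formula for the total risk. On the sphere it is an explicit double descent curve, although no sample is used twice.

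## 1 Introduction

The test error of an over-parameterized model may fall, rise and fall again as the number of parameters grows. This *double descent* [2] is well understood for RF regression [3] when the output layer is a least-squares solution: the peak occurs at the interpolation threshold, where the width $m$ equals the sample size $n$ [4].

Less is known when the output layer is trained by SGD. Liu, Suykens and Cevher [1] considered one pass of averaged SGD with step-size $\gamma_t=\gamma_0t^{-\zeta}$, with $m$, $n$ and the dimension $d$ proportional. Under a fourth moment condition on the features, their main results are

$$
\mathtt{Bias}\lesssim n^{\zeta-1},\qquad 
\mathtt{Variance}\lesssim\begin{cases}mn^{\zeta-1},&m\le n,\\ 1+n^{\zeta-1}+n/m,&m>n.\end{cases}\tag{1}
$$

They note that their method gives no lower bound. Thus (1) does not decide whether the variance has a peak, where the peak is, or whether it is visible in the total risk. This paper answers these questions through three contributions.

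First, we find the order of the variance at every width (Theorem 2). The transition occurs at the optimization time $\Gamma=\gamma_0n^{1-\zeta}$. For ReLU features with $m\asymp n\asymp d$, the variance has order $n^{-2\zeta}$ if $\zeta<1/2$ and $n^{-1}$ if $\zeta>1/2$, whereas the bound in (1) does not tend to zero.

Second, for $0<\zeta<1/2$ we give a deterministic formula for the variance with relative error $o(1)$ (Theorem 3). It requires no relation between $m$ and $n$, and no concentration property of the data.

Third, for $\zeta=0$ we compute the total risk for general targets in every polynomial regime (Theorem 4). On the sphere the limit is an elementary function of $m/n$ that exhibits double descent (Corollary 2).

## 2 Related work and problem setting

**Notation:** For operators, $A\preccurlyeq B$ means that $B-A$ is positive semi-definite (PSD). Norms and inner products of functions are those of $L^2(\rho)$, where $\rho$ is the law of the input. Constants in $\lesssim$ and $\asymp$ depend only on $\zeta$ and on the constants $\kappa,\kappa_1,p,L,\beta$ of Section 3.1. In asymptotic statements they may also depend on the other fixed quantities. We write $x\ll y$ for $x/y\to0$, and $o_P$ refers to the randomness of the features.

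### 2.1 Related work

**Double descent in random features models:** The exact risk of RF ridge regression is known in the proportional regime [4], in polynomial regimes on the sphere [5], and in a dimension-free form under concentration of the kernel eigenfunctions [6]. Cheng [7] obtains dimension-free spectral laws and the risk of analytic spectral filters when the whitened features satisfy a Hanson–Wright inequality. These estimators are functions of the sample covariance matrix, which one-pass SGD is not. Multi-pass SGD on RF models is studied in [8], and by dynamical mean-field theory in [9].

**Non-asymptotic stochastic approximation:** Upper bounds for averaged least-squares SGD appear in [10, 11, 12], and for RF models in [13]. Instance-wise upper and lower bounds are known for constant step-size averaging [14, 15] and for the last iterate with decaying step-size [16]. They are expressed through a given feature covariance, and [14, 16] rely on fourth moment conditions. Learning rates at infinite width are obtained in [17]. Inserting a flat spectrum of height $1/m$ into the bound of [14] already suggests a peak at $m\asymp\gamma_0n$ when $\zeta=0$.

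**Exact dynamics of SGD:** Exact recursions and Volterra equations for the risk appear in [8, 18, 19, 20]. The closest result to Theorem 4 is that of Collins-Woodfin and Paquette [19], which also gives concentration along the trajectory. In our normalization it assumes $\|\Sigma_m\|\lesssim1/m$, a horizon $n\lesssim m\log m$, and a target that is linear in the features. The first condition typically fails when $m\gg d$, and the second excludes widths polynomially smaller than $n$. We need none of the three, and we also remove the randomness of the features from the answer.

### 2.2 Problem setting

**RF regression:** The samples $(x_t,y_t)$ are independent, with $x_t\sim\rho$ on $\mathbb R^d$ and $y_t=f(x_t)+\varepsilon_t$. The target $f\in L^2(\rho)$ need not lie in the span of the features. Let $W\in\mathbb R^{m\times d}$ have independent standard Gaussian rows $\omega_i$, and put

$$
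\psi_\omega(x)=\sigma(\omega^\top x/\sqrt d),\qquad \varphi(x)=m^{-1/2}\big(\psi_{\omega_i}(x)\big)_{i\le m},\qquad J\theta=\langle\theta,\varphi(\cdot)\rangle .
$$

The covariance operators are

$$
\Sigma_m=J^*J=\mathbb E_x[\varphi\varphi^\top],\qquad K_m=JJ^*=\frac1m\sum_i\psi_{\omega_i}\otimes\psi_{\omega_i},\qquad K=\mathbb E_WK_m .
$$

The first two have the same nonzero eigenvalues. The eigenvalues of the kernel operator $K$ are $\lambda_1\ge\lambda_2\ge\cdots$.

**SGD with averaging:** Starting from $\theta_0=0$, with $\varphi_t=\varphi(x_t)$ and $\gamma_t=\gamma_0t^{-\zeta}$, set

$$
e_t=y_t-\langle\theta_{t-1},\varphi_t\rangle,\qquad \theta_t=\theta_{t-1}+\gamma_te_t\varphi_t,\qquad \bar f_n=\frac1n\sum_{t=0}^{n-1}J\theta_t .
$$

Let $\mathtt{Risk}=\mathbb E[\|\bar f_n-f\|^2\mid W]$. We write $\mathtt{Bias}$ for its value when the noise is set to zero, and $\mathtt{Variance}$ for its value when $f$ is set to zero. For a well-specified target, these are the quantities of [1] before averaging over $W$. Throughout,

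$$
a=1-\zeta,\qquad \Gamma=\gamma_0n^{a},\qquad 
\Lambda=\frac1n\sum_{t=1}^n\Big(\frac nt\Big)^{2\zeta}\asymp\begin{cases}1,&\zeta<1/2,\\ \log n,&\zeta=1/2,\\ n^{2\zeta-1},&\zeta>1/2.\end{cases}
$$

## 3 Main results

### 3.1 Assumptions

**Assumption 1** (High-dimensional data). $\|x\|^2\le\kappa d$ almost surely, $\|\mathbb E xx^\top\|\le\kappa$, and $2\le n\le\kappa d^p$.

**Assumption 2** (Activation). $\sigma$ is $L$-Lipschitz and $|\sigma(0)|\le L$.

**Remark:** These are the data and activation assumptions of [1], with $m\asymp n\asymp d$ relaxed to a polynomial bound on $n$.

**Assumption 3** (Noise). $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]=\tau^2>0$.

**Assumption 4** (Step-size). $\gamma_0R^2\le1/2$, where $R=\min\{\|\sigma\|_\infty,\ L+L\sqrt\kappa(3+\sqrt{d/m})\}$.

**Remark:** This allows a constant $\gamma_0$ when $m\gtrsim d$, and at every width when $\sigma$ is bounded. The event

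$$\mathcal A=\{\|W\|\le3\sqrt m+\sqrt d\}$$

has probability at least $1-e^{-2m}$, and on it $\|\varphi(x)\|\le R$ almost surely. We work on $\mathcal A$, just as the proofs in [1] work on a high-probability stability event.

**Assumption 5** (Spectral tail). $\sum_{j:\lambda_j\le\kappa_1/n}\lambda_j\ge\beta$ for some constants $\kappa_1,\beta>0$.

**Remark:** By Lemma 1, this holds in the regime of [1] unless the features are degenerate. It also follows from the next assumption, which Theorems 2 and 3 do not require.

**Assumption 6** (Concentrated data). $\sigma$ is not affine, $\mathbb E\|x\|^2=d$, and $\mathbb P(|g(x)-\mathbb Eg(x)|>t)\le2e^{-t^2/\kappa}$ for every 1-Lipschitz $g$ and every $t>0$.

**Asymptotic convention:** In statements involving $o_P$, we let $d,n,m\to\infty$, with $\sigma,\gamma_0,\zeta,\tau$ and the constants above fixed. The law $\rho$ and the target $f$ may vary with $d$. The target does not depend on $W$, and $\|f\|_{L^4}$ is bounded.

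### 3.2 Properties of covariance operators

Put $\delta=\kappa L^2/d$ and $V=\mathbb E_x\mathrm{Var}_\omega\,\psi_\omega(x)$. The second eigenvalue of $\mathbb E_W\Sigma_m$, computed in [1], is $V/m$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) We have $\lambda_2\le\delta$ and $V-\delta\le\sum_{j\ge2}\lambda_j\le V$. Hence Assumption 5 holds for large $d$ if $n\lesssim d$ and $V\gtrsim1$.*

*(b) Under Assumption 6, for every $q>0$ there is $\beta_q>0$, depending on $\sigma$, such that $\sum_{\lambda_j\le d^{-q}}\lambda_j\ge\beta_q$ for large $d$. In particular, Assumption 5 holds.*

Define

$$
h(u)=\frac{u^2}{(1+u)^2},\qquad \Phi(u)=h(u)+\Lambda\frac{u^2}{(1+u)^{2/a}} .
$$

**Lemma 2.** *Under Assumptions 1–5 there is a constant $m_0$ such that, for $m\ge m_0$,*

$$
\mathbb E\big[1_{\mathcal A}\operatorname{Tr}\Phi(\Gamma\Sigma_m)\big]\asymp m\,\Phi(\Gamma/m)+1_{\{m>\Gamma\}}\operatorname{Tr}\Phi(\Gamma K).
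$$

For exact results we use the Marchenko–Pastur equation. For $z>0$, let $\nu=\nu(z)$ be the positive solution of

$$
\frac z\nu+\frac1m\operatorname{Tr}K(K+\nu)^{-1}=1.\tag{2}
$$

There are measures $\mu$ and $\pi$ on $[0,\infty)$, of masses $1$ and $\|f\|^2$, such that

$$
\int\frac{\mu(d\lambda)}{\lambda+z}=\frac1{\nu(z)},\qquad \int\frac{z\,\pi(d\lambda)}{\lambda+z}=\langle f,\nu(K+\nu)^{-1}f\rangle .\tag{3}
$$

Moreover $m\int\lambda\,d\mu=\operatorname{Tr}K$; see Appendix A.3. Both measures are deterministic. Set $D=m\int h(\Gamma\lambda)\,d\mu$.

**Lemma 3.** *Let Assumptions 1–5 hold.*

*(a) If $F/h$ extends continuously to $[0,\infty]$, then $\operatorname{Tr}F(\Gamma\Sigma_m)=m\int F(\Gamma\lambda)\,d\mu+o_P(D)$.*

*(b) If $m\gtrsim\Gamma$ or Assumption 6 holds, then $\langle f,B(\Gamma K_m)f\rangle=\int B(\Gamma\lambda)\,d\pi+o_P(1)$ for every $B\in C[0,\infty]$.*

*(c) For $z=c/\Gamma$ with $c>0$ fixed, $\operatorname{Tr}\Sigma_m^2(\Sigma_m+z)^{-1}=m\int\lambda^2(\lambda+z)^{-1}d\mu+o_P(1)$.*

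### 3.3 Results for error bounds

Define the polynomials

$$
P_{t,s}(\lambda)=\prod_{j=s+1}^t(1-\gamma_j\lambda),\quad G_s=\sum_{t=s}^{n-1}P_{t,s},\quad q_s(\lambda)=\gamma_s\lambda G_s(\lambda).
$$

Let $A_s=\gamma_s^2\Sigma_mG_s(\Sigma_m)^2$, so that $A_s\Sigma_m=q_s(\Sigma_m)^2$. Let $\xi_s=e_s\varphi_s-\mathbb E[e_s\varphi_s\mid\theta_{s-1},W]$.

**Proposition 1.** *We have $\mathtt{Risk}=\mathtt{Bias}+\mathtt{Variance}$ and, conditionally on $W$,*

$$
\mathtt{Risk}=\Big\|\frac1nG_0(K_m)f\Big\|^2+\frac1{n^2}\sum_{s=1}^{n-1}\mathbb E\langle\xi_s,A_s\xi_s\rangle .\tag{4}
$$

*Proof.* The iterates are linear in the labels, and the noise is centered given the inputs. This gives the first identity. Next, $f-J\mathbb E\theta_t=P_{t,0}(K_m)f$ and $\theta_t-\mathbb E\theta_t=\sum_{s\le t}\gamma_sP_{t,s}(\Sigma_m)\xi_s$. Average over $t$ and use the orthogonality of martingale differences. ∎

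The limiting filters are

$$
B_\zeta(u)=\int_0^1e^{-ut^a/a}dt,\qquad F_\zeta(u)=\int_0^1\Big(us^{-\zeta}\int_s^1e^{-u(t^a-s^a)/a}dt\Big)^2ds .
$$

**Theorem 1** (Bias). *Let Assumptions 1–4 hold. On $\mathcal A$,*

$$
\mathtt{Bias}\le\min_\theta\Big\{\frac2a\|f-J\theta\|^2+\frac{\|\theta\|^2}\Gamma\Big\}.
$$

*If moreover $0<\zeta<1$ and the hypotheses of Lemma 3(b) hold, then*

$$\mathtt{Bias}=\int B_\zeta(\Gamma\lambda)^2\,d\pi+o_P(1).$$

**Remark:** The inequality is the classical Widrow–Hoff argument [21]. It recovers the bias rate in (1) without a fourth moment condition. The limit for $\zeta=0$ is contained in Theorem 4.

**Theorem 2** (Matching bounds for variance). *Let Assumptions 1–5 hold, let $\zeta\in[0,1)$, and let $m\ge m_0$. Then*

$$
\mathbb E[1_{\mathcal A}\mathtt{Variance}]\asymp\frac{\tau^2}n\times
\begin{cases}
m\Big[1+\Lambda\,(m/\Gamma)^{2\zeta/(1-\zeta)}\Big],&m\le\Gamma,\\[4pt]
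\operatorname{Tr}\Phi(\Gamma K)+\Lambda\Gamma^2/m,&m>\Gamma .
\end{cases}
$$

**Remark:**

*i)* The first line increases with $m$ and the second decreases. They have the same order at $m=\Gamma$, because $\Phi(u)\lesssim\Lambda u$. So the variance itself is unimodal up to constants. Its maximal order is $\tau^2\Lambda\Gamma/n$, which is $\tau^2\gamma_0n^{-\min(\zeta,1-\zeta)}$, with an extra factor $\log n$ at $\zeta=1/2$.

*ii)* The upper bound remains valid under the weaker noise condition of [1], namely $\mathbb E[\varepsilon\varphi]=0$ and $\mathbb E[\varepsilon^2\varphi\varphi^\top]\preccurlyeq\tau^2\Sigma_m$.

*iii)* For non-degenerate ReLU features, fixed $\gamma_0$ and $\tau$, and $m\asymp n\asymp d$, Corollary 1 gives the following comparison.

| Step-size | Bound (1), $m\le n$ | Bound (1), $m>n$ | True order |
|---|---|---|---|
| $\zeta=0$ | $1$ | $1$ | $1$, with the constant in Theorem 4 |
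| $0<\zeta<1/2$ | $n^\zeta$ | $1$ | $n^{-2\zeta}$, with the constant in Theorem 3 |
| $\zeta=1/2$ | $n^{1/2}$ | $1$ | $(\log n)/n$ |
| $1/2<\zeta<1$ | $n^\zeta$ | $1$ | $1/n$ |

**Theorem 3** (Exact variance, decaying step-size). *Under Assumptions 1–5, for $0<\zeta<1/2$,*

$$
\mathtt{Variance}=(1+o_P(1))\,\frac{\tau^2m}n\int F_\zeta(\Gamma\lambda)\,\mu(d\lambda).
$$

With a constant step-size, the current error feeds back into the gradient noise at leading order. Let $r$ be the bounded solution on $[0,\infty)$ of

$$
r(t)=\tau^2+\int e^{-2\Gamma\lambda t}d\pi+\int_0^tk(t-s)r(s)\,ds,\qquad k(t)=\gamma_0\Gamma m\int\lambda^2e^{-2\Gamma\lambda t}d\mu .\tag{5}
$$

It exists and is unique because $\int_0^\infty k=\gamma_0\operatorname{Tr}K/2\le1/4$. Put

$$w(t)=\frac mn\int\big(1-e^{-\Gamma\lambda(1-t)}\big)^2d\mu,\qquad 0\le t\le1.$$

**Theorem 4** (Exact risk, constant step-size). *Let $\zeta=0$, let Assumptions 1–4 and 6 hold, and let $m\gg\log^3n$. Then*

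$$
\mathtt{Risk}=\int B_0(\Gamma\lambda)^2\,\pi(d\lambda)+\int_0^1w(t)r(t)\,dt+o_P(1).
$$

*With $r$ computed for $f=0$, we also have $\mathtt{Variance}=(1+o_P(1))\int_0^1wr+O_P(1/n)$.*

## 4 Proof outline and discussion

### 4.1 Proof outline

**Bias:** The first term of (4) is a spectral statistic of $K_m$, which Lemma 3(b) evaluates. The second term vanishes in the limit when $\zeta>0$.

**Variance:** The covariance of $\xi_s$ lies between $\tau^2\Sigma_m$ and $2\tau^2\Sigma_m$, and it approaches the lower end when the step-size decays. This reduces the problem to $\operatorname{Tr}F^{(n)}(\Sigma_m)$, where $F^{(n)}=\frac1n\sum_{s=1}^{n-1}q_s^2$. Appendix B shows that $F^{(n)}(\lambda)\asymp\Phi(\Gamma\lambda)$ uniformly and identifies its limit. Lemmas 2 and 3 then apply.

The mechanism of the peak is as follows. The tail of $K$ lifts the bulk of the spectrum of $\Sigma_m$ to height about $1/m$. If $m\ll\Gamma$, SGD has time to fit noise in all $m$ directions. If $m\gg\Gamma$, it moves only a fraction $\Gamma/m$ of the way in each bulk direction.

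### 4.2 Discussion on techniques

The analysis of [1] compares $\Sigma_m$ with $\mathbb E_W\Sigma_m$ through Minkowski's inequality. That average has only two distinct eigenvalues, so it loses the spectrum of the kernel. We average $K_m$ instead, and start from the identity (4), which also yields lower bounds.

Several ingredients are due to others. The bound on the covariance of the iterates follows [10, 12]. The regularizing effect of a flat spectral tail is familiar from [22, 23]. Lemma 4 uses the leave-one-out method of [24] with Gaussian concentration in the weights, as in [25]. Equation (5) has the form found in [8, 19].

The additional work is uniformity in the width and the horizon. The relevant eigenvalues have size $1/\Gamma$, which may be smaller than $\|K\|$ by any power of $d$, and the variance needs a relative error there. In Theorem 4, the accumulated error is controlled by $\sum_{j<n}\gamma_0\|\Sigma_m(I-2\gamma_0\Sigma_m)^j\|\lesssim\log n$. This permits polynomial horizons, which a Gronwall argument does not.

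## 5 Explicit risk curves

In place of simulations, we evaluate the theorems in closed form in two settings.

### 5.1 Behavior in the proportional regime

**Corollary 1.** *Let Assumptions 1–4 hold with $\gamma_0$ fixed, $n\lesssim d$, $V\gtrsim1$, and $d,m$ large.*

*(a) If $\lambda_1\gtrsim1$, as is the case for ReLU, and $\Gamma\lesssim m\lesssim n$, then $\mathbb E[1_{\mathcal A}\mathtt{Variance}]\asymp\frac{\tau^2}m\sum_{t\le n}\gamma_t^2$.*

*(b) If $0<\zeta<1/2$ and $m\asymp\Gamma$, then $\mathtt{Variance}=(1+o_P(1))\frac{\tau^2m}nF_\zeta(V\Gamma/m)$.*

Thus the shape of the peak depends on the data and the activation only through $V$.

### 5.2 Double descent of the total risk

Let $\rho$ be uniform on the sphere of radius $\sqrt d$. Let $c_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and let $f_{>j}$ be the projection of $f$ on the spherical harmonics of degree above $j$. For an integer $k\ge0$, put

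$$
V_k=\sum_{j>k}c_j^2,\qquad \vartheta=\frac{\gamma_0V_k}{2-\gamma_0\sum_{j\le k}c_j^2},
$$

$$
\Psi(u)=\frac{2\vartheta}{(1-\vartheta)u}\int_0^1\big(1-e^{-u(1-t)}\big)^2\big(1-\vartheta e^{-2(1-\vartheta)ut}\big)dt,\qquad \Psi(0)=0 .
$$

**Corollary 2.** *In the setting of Theorem 4, suppose that $d^k\ll n\ll d^{k+1}$ and $c_0,\dots,c_k\ne0$.*

*(a) If $d^j\ll m\ll\min(d^{j+1},n)$ for some $0\le j\le k$, then $\mathtt{Risk}=\|f_{>j}\|^2+o_P(1)$.*

*(b) If $m/n\to\alpha\in(0,\infty]$, then*

$$
\mathtt{Risk}=\|f_{>k}\|^2+\big(\tau^2+\|f_{>k}\|^2\big)\Psi(\gamma_0V_k/\alpha)+o_P(1).
$$

The function $\Psi$ is positive on $(0,\infty)$ and vanishes at both ends. For example, take the logistic activation, $f(x)=x_1$ (the first coordinate), and $d\ll n\ll d^2$.

| Width | $\log^3n\ll m\ll d$ | $d\ll m\ll n$ | $m\sim\alpha n$ | $m\gg n$ |
|---|---|---|---|---|
| Limiting risk | $1$ | $0$ | $\tau^2\Psi(\gamma_0V_1/\alpha)>0$ | $0$ |

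When $\|f_{>k}\|\gtrsim1$, the bias has a peak as well, since the unlearned part of the target acts as noise.

## 6 Conclusion

For one-pass averaged SGD, the variance of RF regression peaks when the width matches the optimization time. We have determined its order for all $\zeta\in[0,1)$, its leading constant for $0<\zeta<1/2$, and the total risk for $\zeta=0$.

Some questions remain. For $\zeta\ge1/2$ the early steps contribute at leading order, and we obtain the order but not the constant. The exact formulas come without convergence rates. Step-sizes near the stability threshold and multiple passes are not covered.

## References

[1] F. Liu, J. Suykens, V. Cevher. On the double descent of random features models trained with SGD. NeurIPS, 2022.

[2] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. PNAS, 2019.

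[3] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[4] S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. Comm. Pure Appl. Math., 2022.

[5] H. Hu, Y. Lu, T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.

[6] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.

[7] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

[8] C. Paquette, E. Paquette, B. Adlam, J. Pennington. Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. arXiv:2205.07069.

[9] C. Li, N. Goldenfeld. Universality and equivalence classes in machine learning dynamics. arXiv:2612.38108.

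[10] F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.

[11] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. Ann. Statist., 2016.

[12] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, V. Pillutla, A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430.

[13] L. Carratino, A. Rudi, L. Rosasco. Learning with SGD and random features. NeurIPS, 2018.

[14] D. Zou, J. Wu, V. Braverman, Q. Gu, S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. COLT, 2021.

[15] Q. Zhao, X. Li, Q. Gu. Settling the burn-in gap: sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383.

[16] J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. ICML, 2022.

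[17] H. Zhang, W. Lin, Y. Liu, C. Fang. Learning curves of stochastic gradient descent in kernel regression. arXiv:2505.22048.

[18] B. Bordelon, C. Pehlevan. Learning curves for SGD on structured features. arXiv:2106.02713.

[19] E. Collins-Woodfin, E. Paquette. High-dimensional limit of one-pass SGD on least squares. arXiv:2304.06847.

[20] G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

[21] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.

[22] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[23] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[24] J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. J. Multivariate Anal., 1995.

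[25] C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. Ann. Appl. Probab., 2018.

[26] R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions: Theory and Applications.* De Gruyter, 2nd edition, 2012.

---

Appendix A proves the lemmas on covariance operators, and Appendix B estimates the filters. Appendices C, D and E treat the bias, the variance and the constant step-size risk. Appendix F proves the corollaries. From now on we write $\Sigma=\Sigma_m$ and denote its eigenvalues by $\hat\lambda_i$.

## A Results on covariance operators

We use two standard facts about a standard Gaussian vector. The Poincaré inequality states that $\mathrm{Var}\,F\le\mathbb E\|\nabla F\|^2$. For 1-Lipschitz $F$, we have $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2}$.

Assumptions 1 and 2 give

$$\|\psi_\omega-\psi_{\omega'}\|^2\le\delta\|\omega-\omega'\|^2,\qquad \operatorname{Tr}K\le L^2(1+\sqrt\kappa)^2.\tag{6}$$

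Hence every fixed moment of $\|\psi_\omega\|$ is bounded. Since $\beta\le\operatorname{Tr}K\le R^2$, we also have

$$\gamma_0\lesssim1,\qquad \Gamma\lesssim n,\qquad \frac{\Lambda\Gamma}n=\frac1\Gamma\sum_{t\le n}\gamma_t^2\le\frac{\gamma_0}a\lesssim1.\tag{7}$$

### A.1 Proof of Lemma 1

(a) Write $K=\bar\psi\otimes\bar\psi+C$, where $\bar\psi=\mathbb E\psi_\omega$ and $\operatorname{Tr}C=V$. The Poincaré inequality applied to $\langle g,\psi_\omega\rangle$ gives $C\preccurlyeq\delta I$. Therefore $\lambda_2\le\delta$ and $\|\bar\psi\|^2\le\lambda_1\le\|\bar\psi\|^2+\delta$. Subtract $\lambda_1$ from $\operatorname{Tr}K=\|\bar\psi\|^2+V$.

(b) Let $\varrho=\|x\|/\sqrt d$ and $\hat x=x/\|x\|$. Let $c_l(\varrho)$ be the $l$-th Hermite coefficient of $\sigma(\varrho\,\cdot)$, which is $L$-Lipschitz in $\varrho$. Then $K=\sum_lK^{(l)}$, where $K^{(l)}$ is the PSD operator with kernel $c_l(\varrho)c_l(\varrho')\langle\hat x,\hat x'\rangle^l$.

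A Lipschitz polynomial is affine, so we can fix $l>q$ with $c_l(1)\ne0$. The variable $\varrho$ is bounded and tends to $1$ in probability, so $\operatorname{Tr}K^{(l)}\to c_l(1)^2$. One-dimensional projections of $x$ have bounded mean and are sub-Gaussian. Hence

$$\|K^{(l)}\|_{\rm HS}^2\lesssim\mathbb P(\varrho<1/2)+\mathbb E(x^\top x'/d)^{2l}\lesssim d^{-l}.$$

Let $\Pi$ be the spectral projection of $K$ on $[0,d^{-q}]$. The rank of $I-\Pi$ is $O(d^q)$, so

$$\operatorname{Tr}\Pi K\ge\operatorname{Tr}\Pi K^{(l)}\ge\operatorname{Tr}K^{(l)}-O(d^{(q-l)/2})\to c_l(1)^2.\qquad∎$$

### A.2 Proof of Lemma 2

**Step 1: small eigenvalues.** Let $\Pi$ be the spectral projection of $K$ on $[0,\epsilon]$, and suppose that $\operatorname{Tr}\Pi K\ge\beta$. The Gram matrix $Y_{ij}=\langle\Pi\psi_{\omega_i},\Pi\psi_{\omega_j}\rangle$ satisfies

$$m\Sigma\succcurlyeq Y,\qquad \mathbb EY_{ii}\ge\beta,\qquad \mathbb EY_{ii}^2\lesssim1,\qquad \mathbb EY_{ij}^2=\|\Pi K\|_{\rm HS}^2\lesssim\epsilon\quad(i\ne j).$$

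By (6) and Gaussian concentration, $\mathbb P(Y_{ii}<\beta/2)\lesssim e^{-cd}$. Let $O$ be the off-diagonal part of $Y$. By the min-max principle, the number of eigenvalues of $Y$ below $\beta/4$ is at most $\#\{i:Y_{ii}<\beta/2\}+16\|O\|_{\rm HS}^2/\beta^2$. Thus

$$\mathbb E\,\#\{i:\hat\lambda_i<\beta/(4m)\}\lesssim me^{-cd}+m^2\epsilon.\tag{8}$$

For the rest of this proof take $\epsilon=\kappa_1/n$. The right side of (8) is then $O(m^2/n)$.

**Step 2: a lower bound at every width.** Let $t=M(1/m+1/n)$, where $M$ is a large constant. Eigenvalue monotonicity and $\min(x,t)\ge x-x^2/t$ give

$$\mathbb E\sum_i\min(\hat\lambda_i,t)\ge\beta-\mathbb E\|Y/m\|_{\rm HS}^2/t\ge\beta-C/M.$$

The eigenvalues above $Mt$ contribute at most $\operatorname{Tr}\Sigma/M$ to this sum. Also $\mathbb E[1_{\mathcal A^c}\operatorname{Tr}\Sigma]\lesssim e^{-m}$. So for $M$ and $m_0$ large, $Z=\sum_{\hat\lambda_i\le Mt}\hat\lambda_i$ satisfies $\mathbb E[1_{\mathcal A}Z]\ge\beta/2$.

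The function $\Phi(u)/u^2=(1+u)^{-2}+\Lambda(1+u)^{-2/a}$ is decreasing, and $U=Mt\Gamma\lesssim1+\Gamma/m$ by (7). Cauchy–Schwarz now gives

$$\mathbb E[1_{\mathcal A}\operatorname{Tr}\Phi(\Gamma\Sigma)]\ge\frac{\Phi(U)}{U^2}\,\frac{\Gamma^2}m\,\mathbb E[1_{\mathcal A}Z^2]\gtrsim m\Phi(\Gamma/m).\tag{9}$$

The same argument proves (9) with $h$ in place of $\Phi$.

**Step 3: $m\le\Gamma$.** An eigenvalue $\hat\lambda_i\ge\beta/(4m)$ contributes at most $1+\Lambda(\Gamma\hat\lambda_i)^{-2\zeta/a}\lesssim\Phi(\Gamma/m)$. Every other eigenvalue contributes $O(\Lambda)$. By (7) and (8), these others contribute $O(\Lambda m^2/n)=O(m)$ in expectation. The total matches (9).

**Step 4: $m>\Gamma$.** Now $m\Phi(\Gamma/m)\asymp\Lambda\Gamma^2/m$. Let $(\alpha_i,g_i)$ and $(\alpha_j',g_j')$ be complete eigensystems of $A=\Gamma K_m$ and $H=\Gamma K$. Multiply the Taylor inequality for $\Phi(\alpha_i)$ around $\alpha_j'$ by $\langle g_i,g_j'\rangle^2$ and sum, as in Klein's inequality. This gives

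$$\big|\operatorname{Tr}\Phi(A)-\operatorname{Tr}\Phi(H)-\operatorname{Tr}\Phi'(H)(A-H)\big|\le\tfrac12\|\Phi''\|_\infty\|A-H\|_{\rm HS}^2 .$$

Here $\mathbb EA=H$, $\|\Phi''\|_\infty\lesssim\Lambda$, and $\mathbb E\|A-H\|_{\rm HS}^2\lesssim\Gamma^2/m$. Moreover,

$$\mathbb E[1_{\mathcal A^c}\operatorname{Tr}\Phi(A)]\lesssim\Lambda\Gamma^2\,\mathbb E[1_{\mathcal A^c}(\operatorname{Tr}\Sigma)^2]\lesssim\Lambda\Gamma^2e^{-m}.$$

Therefore $\mathbb E[1_{\mathcal A}\operatorname{Tr}\Phi(A)]=\operatorname{Tr}\Phi(H)+O(\Lambda\Gamma^2/m)$. This is the upper bound. Adding a large multiple of (9) gives the lower bound. ∎

### A.3 The deterministic measures

The left side of (2) decreases strictly from $\infty$ to $0$ as $\nu$ grows, so $\nu$ is well defined. Equation (2) is equivalent to

$$\nu=z+\frac1m\sum_j\frac{\lambda_j\nu}{\lambda_j+\nu}.\tag{10}$$

Together with Assumption 5, equations (2) and (10) give

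$$\max\{z,\ \beta/m-\kappa_1/n\}\le\nu\le z+\operatorname{Tr}K/m.\tag{11}$$

For $K$ of finite rank, (10) is the Marchenko–Pastur equation, whose solution satisfies $1/\nu(z)=\int(\lambda+z)^{-1}d\mu$ for a probability measure $\mu$ on $[0,\infty)$ [24]. Its mean is $\lim_{z\to\infty}z^2(1/z-1/\nu)=\operatorname{Tr}K/m$. For general $K$, the measures of its finite-rank truncations are therefore tight, and their transforms converge. This defines $\mu$, and the same limit computes its mean.

For $\lambda\ge0$, the function $z+\lambda z/\nu(z)=z+\lambda\int\frac z{t+z}\mu(dt)$ is a complete Bernstein function. The reciprocal of a nonzero such function has the form $b+\int_{[0,\infty)}(t+z)^{-1}\pi_\lambda(dt)$ with $b\ge0$ and $\pi_\lambda$ a positive measure [26, Theorem 7.3]. Multiplying by $z$ and letting $z\to\infty$ shows that $b=0$ and that $\pi_\lambda$ has mass one. Integrating $\pi_\lambda$ against the spectral measure of $K$ at $f$ gives $\pi$.

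### A.4 A resolvent estimate

Put

$$\hat N(z)=\operatorname{Tr}\Sigma(\Sigma+z)^{-1},\qquad N(z)=m(1-z/\nu)=m\int\frac{\lambda}{\lambda+z}\,d\mu,$$

$$\hat g(z)=\langle f,z(K_m+z)^{-1}f\rangle,\qquad g(z)=\langle f,\nu(K+\nu)^{-1}f\rangle .$$

**Lemma 4.** *If $z\to0$, $z\gtrsim1/n$ and $mz\gtrsim1$, then $\mathbb E\hat N(z)-N(z)=o(1/(mz^2))$ and $\hat g(z)-g(z)=o_P(1)$.*

*Proof.* Let $b=1/(mz)\lesssim1$ and $v_i=\sqrt b\,\psi_{\omega_i}$. Each $v_i$ is a $\sqrt{\delta b}$-Lipschitz function of $\omega_i$. Define

$$A=\sum_iv_i\otimes v_i,\quad H=K/z,\quad Q=(I+A)^{-1},\quad Q_1=(I+A-v_1\otimes v_1)^{-1},$$

$$\chi=\langle v_1,Q_1v_1\rangle,\quad S=\frac1{1+\chi},\quad s=\mathbb ES,\quad \bar Q=(I+sH)^{-1}.$$

Then $Qv_1=SQ_1v_1$ and $\mathbb E\hat N=m(1-s)$. By Jensen's inequality, $s\gtrsim1$.

The gradient of $\chi$ in $(v_1,\dots,v_m)$ satisfies

$$\|\nabla\chi\|^2=4\|Q_1v_1\|^2\Big(1+\sum_{j\ge2}\langle v_j,Q_1v_1\rangle^2\Big)\le4\chi(1+\chi).$$

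So $\|\nabla S\|^2\le4\chi/(1+\chi)^3\le\min(1,4\|v_1\|^2)$, and

$$\mathrm{Var}\,S\lesssim\delta b^2,\qquad \mathbb P(|S-s|>t)\le2e^{-t^2/(2\delta b)}.\tag{12}$$

From $\bar Q-Q=Q(A-sH)\bar Q$, exchangeability, and the independence of $Q_1$ and $v_1$,

$$\bar Q-\mathbb EQ=m\,\mathbb E\big[(S-s)\,Q_1v_1\otimes\bar Qv_1\big]+\mathbb E[Q_1-Q]\,sH\bar Q,\tag{13}$$

where $Q_1-Q=S\,Q_1v_1\otimes Q_1v_1$.

*The trace.* Taking traces in (13) and using (12) gives

$$\big|m(1-s)-\operatorname{Tr}sH(I+sH)^{-1}\big|\lesssim\sqrt\delta\,mb^2+b.$$

As a function of $s$, the expression inside the absolute value has derivative at most $-m$. By (2), it vanishes at $s_*=z/\nu$. Hence

$$|\mathbb E\hat N-N|=m|s-s_*|\lesssim(\sqrt\delta+z)\,mb^2 .$$

This proves the first claim and shows that $s-s_*\to0$.

*The quadratic form.* We have

$$m\,\mathbb E\langle f,Qv_1\rangle^2=\mathbb E\langle f,QAQf\rangle\le\|f\|^2,\qquad m\,\mathbb E\langle v_1,\bar Qf\rangle^2\le\|f\|^2/s.$$

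Evaluate (13) at $f$, and fix a small $t>0$. On $\{|S-s|\le t\}$, write $Q_1v_1=Qv_1/S$. By Cauchy–Schwarz, this event contributes $O(t)$ to the first term. Its complement contributes $O(z^{-1}e^{-t^2/(4\delta b)})=o(1)$, because $z^{-1}\lesssim d^p$. The second term is at most $\|f\|\,\mathbb E\big[|\langle f,Qv_1\rangle|\,\|v_1\|\big]\lesssim\sqrt{b/m}$.

Since $t$ is arbitrary, $\mathbb E\hat g=\langle f,\bar Qf\rangle+o(1)$. Replacing $s$ by $s_*$ costs $o(1)$ and gives $g$. Finally, the Poincaré inequality gives $\mathrm{Var}\,\hat g\le4\delta b\|f\|^4\to0$. ∎

In the same notation, the gradient of $\operatorname{Tr}F(A)$ in $v_j$ is $2F'(A)v_j$. So, for the rational functions $F$ used below,

$$\mathrm{Var}\operatorname{Tr}F(A)\le4\delta b\,\mathbb E\operatorname{Tr}[AF'(A)^2].\tag{14}$$

### A.5 Proof of Lemma 3

By Stone–Weierstrass, the constants and the functions $(c+u)^{-1}$, $c>0$, span a dense subspace of $C[0,\infty]$. Hence (b) reduces to showing $\hat g(c/\Gamma)-g(c/\Gamma)=o_P(1)$. Since $\operatorname{Tr}\Sigma-\operatorname{Tr}K=o_P(1)$, part (c) reduces to $z(\hat N-N)=o_P(1)$. By passing to subsequences, it suffices to treat two cases.

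**Case $m\gtrsim\Gamma$.** Part (b) is Lemma 4. Part (c) follows from Lemma 4 and (14), which gives $\mathrm{Var}(z\hat N)\lesssim\delta/m$.

For (a), let $D'=\mathbb E\operatorname{Tr}h(\Gamma\Sigma)$. By (9), $D'\gtrsim\Gamma^2/m$. For $c>0$ with $c\ne1$, put

$$h_c(u)=\frac{u^2}{(1+u)(c+u)}=\frac1{c-1}\Big(\frac{cu}{c+u}-\frac u{1+u}\Big).\tag{15}$$

Lemma 4 gives $\mathbb E\operatorname{Tr}h_c(\Gamma\Sigma)=m\int h_c(\Gamma\lambda)\,d\mu+o(D')$. Since $h_2\asymp h$, it follows that $D\asymp D'$. Since $uh_c'(u)^2\lesssim h(u)$, inequality (14) bounds the variance of $\operatorname{Tr}h_c(\Gamma\Sigma)$ by $O(\delta\Gamma D/m)=o(D^2)$. So (a) holds for $h_c$.

The functions $h_c/h=(1+u)/(c+u)$ span a dense subspace of $C[0,\infty]$. An approximation error $\eta h$ changes each side of (a) by $O(\eta D)$ in expectation. This proves (a).

**Case $m\ll\Gamma$.** Part (c) follows from $0\le\hat N,N\le m$.

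By (8), all but $o_P(m)$ eigenvalues satisfy $\Gamma\hat\lambda_i\ge\beta\Gamma/(4m)\to\infty$. By (11), $\int c(c+\Gamma\lambda)^{-1}d\mu=c/(\Gamma\nu(c/\Gamma))\to0$. Thus $D\sim m$, and both sides of (a) equal $mF(\infty)+o_P(m)$.

For (b), apply Lemma 1(b) with $q=3p$. By (8) with $\epsilon=d^{-q}$, we have $\lambda_{\min}(\Sigma)\ge\beta_q/(4m)$ with probability tending to one. On that event,

$$0\le\hat g'(z)=\langle f,K_m(K_m+z)^{-2}f\rangle\lesssim m .$$

For $z\ge d^{-q}$, differentiating (2) gives

$$\frac{dz}{d\nu}=\frac z\nu+\frac\nu m\operatorname{Tr}K(K+\nu)^{-2}\ge\frac{\beta_q}{4m\nu}.$$

Also $0\le dg/d\nu\le\|f\|^2/\nu$, so $0\le g'(z)\lesssim m$. Replacing $z=c/\Gamma$ by $c/\Gamma+\eta/m$ therefore changes both $\hat g$ and $g$ by $O(\eta)$. Lemma 4 applies at the new point. Let $\eta\to0$. ∎

## B Estimates for the filters

**Lemma 5.** *Let $u=\Gamma\lambda$. The following hold uniformly in $0<\lambda\le1/(2\gamma_0)$.*

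*(a) $F^{(n)}(\lambda)\asymp\Phi(u)$ and $q_s(\lambda)^2\lesssim h(u)(n/s)^{2\zeta}$.*

*(b) $G_0(\lambda)/n-B_\zeta(u)\to0$ as $n\to\infty$.*

*(c) If $\zeta<1/2$, then $F^{(n)}(\lambda)/F_\zeta(u)\to1$, and $F_\zeta/h$ extends to a positive continuous function on $[0,\infty]$.*

*Proof.* We use $e^{-2x}\le1-x\le e^{-x}$ on $[0,1/2]$.

(a) If $u\le1$, then $e^{-2/a}\le P_{t,s}\le1$. So $q_s\asymp u(n/s)^\zeta(1-s/n)$. The indices $s\le n/2$ carry at least a third of $\sum_{s\le n}s^{-2\zeta}$, and both claims follow.

If $u>1$, let $T=(\gamma_0\lambda)^{-1/a}=nu^{-1/a}\in[2,n)$, so that $\gamma_s\lambda T=(T/s)^\zeta$. For $j\ge1$ we have $\gamma_{s+j}\ge\frac12\min(\gamma_s,\gamma_j)$. Hence

$$P_{s+j,s}\le e^{-j\gamma_s\lambda/2}+e^{-(j/T)^a/2}.$$

Summing over $j$ gives $q_s\lesssim1+(T/s)^\zeta$.

Conversely, for $s\le n/2$ we have $q_s\ge1-(1-\gamma_s\lambda)^{n-s}\ge1-e^{-1/2}$. For $s\le T/2$, the bound $P_{t,s}\ge e^{-2/a}$ for $t<T$ gives $q_s\gtrsim(T/s)^\zeta$. Thus $q_s\asymp1+(T/s)^\zeta$ for all $s\le n/2$. Consequently

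$$F^{(n)}\asymp1+\Lambda(T/n)^{2\zeta}=1+\Lambda u^{-2\zeta/a}\asymp\Phi(u).$$

(b) Take any sequence with $u_n\to u\in[0,\infty]$, and fix $x\in(0,1)$. If $u<\infty$, the largest step $\gamma_0\lambda=u_n/n^a$ tends to zero, so $P_{\lfloor xn\rfloor,0}\to e^{-ux^a/a}$. If $u=\infty$, then $P_{\lfloor xn\rfloor,0}\le e^{-u_n\lfloor xn\rfloor/n}\to0$. Bounded convergence and the compactness of $[0,\infty]$ give (b).

(c) Take the same kind of sequence, and let $s=\lceil xn\rceil$. If $u<\infty$, Riemann sums give

$$q_s/u_n\to x^{-\zeta}\int_x^1e^{-u(t^a-x^a)/a}dt.$$

If $u=\infty$, write $q_s=\sum_{t=s}^{n-1}(\gamma_s/\gamma_{t+1})(P_{t,s}-P_{t+1,s})$. For small $\eta>0$, telescoping gives

$$1-(1-\gamma_s\lambda)^{n-s}\le q_s\le(1+\eta)^\zeta+x^{-\zeta}P_{\lfloor(1+\eta)s\rfloor,s}.$$

Hence $q_s\to1$.

By (a), $q_s^2/h(u_n)\lesssim x^{-2\zeta}$, which is integrable. So $F^{(n)}/h(u_n)$ converges to a positive limit that depends only on $u$. The limit equals $F_\zeta(u)/h(u)$ for $0<u<\infty$, and equals $1$ at $u=\infty$. Convergence along every such sequence implies that the limit is continuous and that the convergence is uniform. ∎

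## C Proofs for Bias

In Appendices C–E, we fix $W\in\mathcal A$ and take expectations over the samples. In particular $\gamma_0\|\Sigma\|\le\gamma_0\operatorname{Tr}\Sigma\le1/2$.

**Proof of Theorem 1.** Fix $\theta$ and let $\ell_t=y_t-\langle\theta,\varphi_t\rangle$. Since $\gamma_t\|\varphi_t\|^2\le1/2$,

$$\|\theta_t-\theta\|^2-\|\theta_{t-1}-\theta\|^2\le2\gamma_te_t\ell_t-\tfrac32\gamma_te_t^2\le-\gamma_te_t^2+2\gamma_t\ell_t^2.\tag{16}$$

For noiseless labels, convexity gives $\Gamma\cdot\mathtt{Bias}\le\sum_{t\le n}\gamma_t\mathbb Ee_t^2$. Sum (16) and use $\sum_{t\le n}\gamma_t\le\Gamma/a$ to obtain the inequality.

For the limit, the first term of (4) is handled by Lemmas 5(b) and 3(b). For the second term, $G_s\le\min\{n,1/(\gamma_n\lambda)\}$ gives $\|A_s\|\le\gamma_s^2n/\gamma_n$. So that term is at most $(R^2/\Gamma)\sum_s\gamma_s^2\mathbb Ee_s^2$.

With $\theta=0$, inequality (16) gives $\sum_{s\le t}\gamma_s\mathbb Ee_s^2\le2\|f\|^2\sum_{s\le t}\gamma_s$ for every $t$. Since $\gamma_s$ is nonincreasing, Abel summation gives the same inequality with $\gamma_s^2$ in place of $\gamma_s$. Finally, $\sum_{s\le n}\gamma_s^2/\Gamma\to0$ for $0<\zeta<1$. ∎

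## D Proofs for Variance

Let $f=0$. Then $\mathbb E\theta_t=0$ and $\xi_t=\varepsilon_t\varphi_t+(\Sigma-\varphi_t\varphi_t^\top)\theta_{t-1}$. With $C_t=\mathbb E\theta_t\theta_t^\top$,

$$\mathbb E\xi_t\xi_t^\top=\tau^2\Sigma+\mathbb E\big[(\Sigma-\varphi\varphi^\top)C_{t-1}(\Sigma-\varphi\varphi^\top)\big].$$

The last term is PSD and is at most $\mathbb E[(\varphi^\top C_{t-1}\varphi)\varphi\varphi^\top]$. Hence

$$\tau^2\Sigma\preccurlyeq\mathbb E\xi_t\xi_t^\top\preccurlyeq\big(\tau^2+R^2\|C_{t-1}\|\big)\Sigma.\tag{17}$$

We claim that $\|C_t\|\le\tau^2/R^2$ for all $t$. If this holds at $t-1$, then

$$C_t=(I-\gamma_t\Sigma)C_{t-1}(I-\gamma_t\Sigma)+\gamma_t^2\mathbb E\xi_t\xi_t^\top\preccurlyeq\frac{\tau^2}{R^2}\big[(I-\gamma_t\Sigma)^2+\gamma_t\Sigma\big]\preccurlyeq\frac{\tau^2}{R^2}I.$$

**Proof of Theorem 2.** By (4), (17) and the claim,

$$\frac{\tau^2}n\operatorname{Tr}F^{(n)}(\Sigma)\le\mathtt{Variance}\le\frac{2\tau^2}n\operatorname{Tr}F^{(n)}(\Sigma).$$

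Apply Lemmas 5(a) and 2. The cross terms in $\mathbb E\xi_t\xi_t^\top$ vanish as soon as $\mathbb E\theta_{t-1}=0$, which also justifies Remark *ii)*. ∎

**Proof of Theorem 3.** We have $C_t\preccurlyeq2\tau^2\sum_{s\le t}\gamma_s^2\Sigma P_{t,s}(\Sigma)^2$. Fix $j<t$ and an eigenvalue $\lambda$ of $\Sigma$.

Since $\gamma_s\lambda P_{t,s}=P_{t,s}-P_{t,s-1}$, the terms with $s>j$ sum to at most $\gamma_j$. Those with $s\le j$ sum to at most $j\gamma_0^2\lambda P_{t,j}\le j\gamma_0^2/((t-j)\gamma_t)$. Therefore

$$R^2\|C_t\|/\tau^2\le j^{-\zeta}+\frac{jt^\zeta}{t-j}.$$

So $R^2\|C_{s-1}\|/\tau^2\le\epsilon_s$ for a sequence $\epsilon_s\le1$ that tends to zero and depends only on $\zeta$. By (17) and Lemma 5(a),

$$0\le\mathtt{Variance}-\frac{\tau^2}n\operatorname{Tr}F^{(n)}(\Sigma)\lesssim\frac{\tau^2}n\operatorname{Tr}h(\Gamma\Sigma)\cdot\frac1n\sum_{s\le n}\epsilon_s\Big(\frac ns\Big)^{2\zeta}.$$

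The last factor tends to zero because $2\zeta<1$. Lemma 5(c) now gives $\mathtt{Variance}=(1+o(1))\frac{\tau^2}n\operatorname{Tr}F_\zeta(\Gamma\Sigma)$. Since $F_\zeta\asymp h$, Lemma 3(a) completes the proof. ∎

## E Proof of Theorem 4

Write $\gamma=\gamma_0$, $\Delta_t=f-J\theta_t$, and $r_t=\mathbb Ee_{t+1}^2=\tau^2+\mathbb E\|\Delta_t\|^2$. Note that $R$ is bounded, because $\gamma$ is fixed.

**Step 1: decoupling.** On $\mathcal A$, the map $\varphi$ is $O(m^{-1/2}+d^{-1/2})$-Lipschitz and is bounded by $R$ almost surely. For a PSD matrix $A$, apply Assumption 6 to $\|A^{1/2}\varphi(x)\|$. Outside a set $E$ of inputs with $\rho(E)\le n^{-4}$, we get

$$|\varphi^\top A\varphi-\operatorname{Tr}A\Sigma|\le\epsilon\|A\|,\qquad \epsilon=C\sqrt{\frac{\log n}{\min(m,d)}}.\tag{18}$$

Our hypotheses give $\epsilon\log n\to0$. By (16), $\mathbb E\|\theta_t\|^2\lesssim n$ for $t\le n$. Since $x_s$ is independent of $\theta_{s-1}$,

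$$\mathbb E[e_s^21_E(x_s)]\lesssim\|f\|_{L^4}^2\,\rho(E)^{1/2}+n\rho(E)\lesssim n^{-2}.$$

Consequently

$$\mathbb E[e_s^2\varphi_s^\top A\varphi_s]=r_{s-1}\operatorname{Tr}A\Sigma+O\big(\|A\|(\epsilon r_{s-1}+n^{-2})\big).\tag{19}$$

**Step 2: a discrete Volterra equation.** We have $\Delta_t=\Delta_{t-1}-\gamma e_tJ\varphi_t$. For any polynomial $B$ in $K_m$, this gives

$$\mathbb E\langle\Delta_t,B\Delta_t\rangle=\mathbb E\langle\Delta_{t-1},B(I-2\gamma K_m)\Delta_{t-1}\rangle+\gamma^2\mathbb E[e_t^2\varphi_t^\top J^*BJ\varphi_t].$$

Iterating from $B=I$,

$$r_t=\tau^2+\langle f,(I-2\gamma K_m)^tf\rangle+\gamma^2\sum_{s=1}^t\mathbb E\big[e_s^2\varphi_s^\top\Sigma(I-2\gamma\Sigma)^{t-s}\varphi_s\big].$$

Put $k_j=\gamma^2\operatorname{Tr}\Sigma^2(I-2\gamma\Sigma)^j\ge0$, so that $\sum_jk_j=\gamma\operatorname{Tr}\Sigma/2\le1/4$. For all $t\ge0$, define

$$r_t^\circ=\tau^2+\langle f,(I-2\gamma K_m)^tf\rangle+\sum_{s=1}^tk_{t-s}r^\circ_{s-1}.$$

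This sequence is uniformly bounded. Since $\gamma\|\Sigma(I-2\gamma\Sigma)^j\|\le1/(j+1)$, equation (19) shows that $r_t$ satisfies the same recursion for $t<n$, up to an error

$$O\big(\log n\,(\epsilon\max_{s<n}r_s+n^{-2})\big).$$

The bound $\sum_jk_j\le1/4$ gives first $\max_{t<n}r_t\lesssim1$, and then $\max_{t<n}|r_t-r_t^\circ|=o(1)$.

**Step 3: the averaged iterate.** Here $q_s(\lambda)=1-(1-\gamma\lambda)^{n-s}$ and $\|A_s\|\le\Gamma$. Moreover,

$$\mathbb E\langle\xi_s,A_s\xi_s\rangle=\mathbb E[e_s^2\varphi_s^\top A_s\varphi_s]-\mathbb E\|q_s(K_m)\Delta_{s-1}\|^2,$$

and the last term is $O(1)$. Put $\hat w(t)=\frac1n\operatorname{Tr}(I-e^{-\Gamma(1-t)\Sigma})^2$. The bound $|(1-x)^j-e^{-jx}|\lesssim x$ on $[0,1/2]$ gives $\operatorname{Tr}A_s\Sigma=n\hat w(s/n)+O(1)$. By (19) and the monotonicity of $\hat w$, the second term of (4) equals

$$\int_0^1\hat w(t)\,r^\circ_{\lfloor nt\rfloor}\,dt+o(1).\tag{20}$$

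When $f=0$, we have $\mathbb E[e_s^2\mid x_s]=\tau^2+\varphi_s^\top C_{s-1}\varphi_s$, with $\|C_{s-1}\|\lesssim1$ by Appendix D. Applying (18) to $C_{s-1}$ improves (19) to

$$\mathbb E[e_s^2\varphi_s^\top A_s\varphi_s]=(r_{s-1}+O(\epsilon))\operatorname{Tr}A_s\Sigma+O(n^{-3}).$$

Since $r_s\ge\tau^2$, the error in (20) then becomes a factor $1+o(1)$ plus a term $O(1/n)$.

**Step 4: removing the randomness of the features.** Fix $c>0$ and let $z=c/(2\Gamma)$. Summing the recursion for $r^\circ$ gives

$$\frac cn\sum_{t\ge0}\Big(1+\frac cn\Big)^{-t-1}r_t^\circ=\frac{\tau^2+\hat g(z)}{1-\frac\gamma2\operatorname{Tr}\Sigma^2(\Sigma+z)^{-1}}.$$

The Laplace transform of (5) is

$$c\int_0^\infty e^{-ct}r(t)\,dt=\frac{\tau^2+g(z)}{1-\frac\gamma2(\operatorname{Tr}K-zN(z))}.\tag{21}$$

Both denominators are at least $3/4$. By Lemma 3(b,c), the two right sides differ by $o_P(1)$.

The functions $r^\circ_{\lfloor nt\rfloor}$ and $r(t)$ are uniformly bounded. Also $(1+c/n)^{-\lfloor nt\rfloor-1}\to e^{-ct}$ in $L^1(0,\infty)$, and these exponentials span a dense subspace of $L^1$. Hence

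$$\int_0^\infty\phi(t)\big(r^\circ_{\lfloor nt\rfloor}-r(t)\big)dt=o_P(1),$$

uniformly over $\phi$ in any relatively compact subset of $L^1$.

The functions $(n/D)w$ are nonincreasing on $[0,1]$ and take values in $[0,4]$, so they form such a subset. By Lemma 3(a), $(n/D)(\hat w-w)\to0$ in probability at each $t$. By monotonicity it also tends to zero in $L^1(0,1)$. Thus the integral in (20) equals $\int_0^1wr+o_P(D/n)$.

Finally, $D\le\Gamma\operatorname{Tr}K\lesssim n$ and $\int_0^1wr\gtrsim\tau^2D/n$. The first term of (4) is evaluated by Lemmas 5(b) and 3(b). Both assertions follow. ∎

## F Proofs of the corollaries

**Proof of Corollary 1.** Assumption 5 holds by Lemma 1(a).

(a) We have $\Lambda\Gamma^2=n\sum_t\gamma_t^2\gtrsim m$ and $\Lambda\le n^{2\zeta}$. So $\Phi(\Gamma\lambda_1)\lesssim1+\Lambda n^{-2\zeta}\lesssim1$. By Lemma 1(a),

$$\sum_{j\ge2}\Phi(\Gamma\lambda_j)\lesssim\Lambda\Gamma^2\delta\lesssim\Lambda\Gamma^2/m.$$

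Theorem 2 therefore gives the order $\tau^2\Lambda\Gamma^2/(nm)$, as claimed. For ReLU, $\lambda_1\ge\|\bar\psi\|^2=V/(\pi-1)$, where $\pi$ here denotes the usual constant.

(b) For $z=c/\Gamma$, inequality (11) gives $\nu\asymp1/\Gamma\gg\delta$. By (10) and Lemma 1(a), $\Gamma\nu=c+V\Gamma/m+o(1)$. Along any subsequence on which $V\Gamma/m$ converges, the law of $\Gamma\lambda$ under $\mu$ thus converges to the point mass at that limit. Apply Theorem 3. ∎

**Proof of Corollary 2.** The kernel of $K$ is $\sum_lc_l^2t^l$, where $t=x^\top x'/d$. Let $Q_j$ be the Gegenbauer polynomials normalized by $Q_j(1)=1$. The kernel $Q_j(t)$ is the projection on the harmonics of degree $j$, divided by their dimension. This dimension is nondecreasing in $j$, and has order $d^j$ for fixed $j$. The polynomials satisfy

$$tQ_j=\frac j{2j+d-2}Q_{j-1}+\frac{j+d-2}{2j+d-2}Q_{j+1};$$

see [23] for these facts. By the recurrence, $t^l$ is a convex combination of the $Q_j$, and its weight on $Q_l$ tends to one.

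It follows that the trace of $K$ on degree $j$ tends to $c_j^2$. For $j\le k$, the eigenvalues of degree at most $j$ are $\gtrsim d^{-j}$, and those of degree above $j$ are $\lesssim d^{-j-1}$.

(a) By (11), $\nu(c/\Gamma)\asymp1/m$. So $g(c/\Gamma)=\|f_{>j}\|^2+o(1)$ for every $c>0$. Since $B_0(0)=1$ and $B_0(\infty)=0$, the density argument of Appendix A.5 gives $\int B_0(\Gamma\lambda)^2d\pi=\|f_{>j}\|^2+o(1)$. Also $w\le m/n\to0$.

(b) Now $\nu(c/\Gamma)\asymp1/n$, so the first term of the risk is $\|f_{>k}\|^2+o(1)$ in the same way. Put $u=\gamma_0V_k/\alpha$. At $z=c/\Gamma$, equation (10) gives

$$m(\nu-z)\to V_k,\qquad \Gamma\nu\to c+u,\qquad zN(z)\to\frac{V_kc}{c+u}.$$

If $\alpha=\infty$, then (15) gives $w\lesssim(2N(2/\Gamma)-N(1/\Gamma))/n\to0$, which proves the claim.

If $\alpha<\infty$, the law of $\Gamma\lambda$ under $\mu$ tends to the point mass at $u$. Hence $w(t)\to\alpha(1-e^{-u(1-t)})^2$. Pass to a subsequence on which $\tau^2+\|f_{>k}\|^2\to\tau_e^2$, and set

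$$r_*=\frac{\tau_e^2}{1-\frac{\gamma_0}2\sum_{j\le k}c_j^2}.$$

The right side of (21) tends to $r_*(c+2u)/(c+2(1-\vartheta)u)$. Since $r$ is uniformly bounded, it converges against every $L^1$ function to

$$\frac{r_*}{1-\vartheta}\big(1-\vartheta e^{-2(1-\vartheta)ut}\big).$$

Since $\alpha r_*=2\vartheta\tau_e^2/u$, we conclude that $\int_0^1wr\to\tau_e^2\Psi(u)$. ∎
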